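# Reducing Clustered TSP and Subgroup Planning to Groups of Constant Size

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Clustered TSP (CTSP), a tour must visit each of several disjoint vertex groups without interruption. The subgroup planning problem (SGPP) is the same problem under a weaker triangle inequality. Better ratios for SGPP have been obtained by allowing time exponential in the group size. We prove that this extra time is never needed, up to an arbitrarily small loss.

For every fixed $\varepsilon>0$, each problem reduces in deterministic polynomial time, with loss $1+\varepsilon$, to ordinary metric TSP and to instances with the same number of groups, all of constant size. The constant depends only on $\varepsilon$, but is not explicit. Hence any ratio $\rho$ attainable in polynomial time for each fixed group size yields ratio $\rho+\varepsilon$ in polynomial time for arbitrary groups.

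Our main tool shows that, in every metric, the *differences* between optimal Hamiltonian path weights for different end vertices can be approximated in polynomial time, within $\varepsilon$ times the minimum spanning tree weight. When each group has two prescribed ends, we also obtain ratio $\alpha+\varepsilon$ from any $\alpha$-approximation for metric TSP. This improves the ratio for that variant of CTSP from $12/7$ to below $3/2$.

## Introduction

The traveling salesman problem (TSP) is the basic model for routing a vehicle or a robot. Often the locations come in groups that must be finished one at a time, such as holes that need the same drill. This requirement gives the Clustered TSP (CTSP) of Chisman (1975). The subgroup planning problem (SGPP) of Sumita et al. (2017) also lets a move within a group cost more than a detour through another group.

A solution orders the groups, chooses where to enter and leave each one, and finds a path through each. Large groups make the second decision difficult, since it compares Hamiltonian path weights that are themselves hard to approximate.

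The two obvious remedies fail. Approximating the path weights and then approximating the tour multiplies two ratios. Replacing a group by a coarse sample loses essential information. For example, a finely sampled segment of length $\ell$ has a tour of weight $2\ell$ and an end-to-end path of weight $\ell$. Two close parallel copies, sampled much more finely than their separation, look the same from afar. Their tour still weighs about $2\ell$, but an end-to-end path weighs about $3\ell$.

For SGPP, earlier work therefore also considered solving the groups exactly, in time exponential in the largest group size $t$. We show that whatever ratio can be reached in this way can be approached in polynomial time.

### Related Works

Metric TSP has a $3/2$-approximation (Christofides 1976) and a deterministic $(3/2-10^{-36})$-approximation (Karlin, Klein, and Oveis Gharan 2023). It is NP-hard to approximate within any factor below $123/122$ (Karpinski, Lampis, and Schmied 2015). Any ratio $\alpha$ for TSP gives $\alpha+\varepsilon$ for Path TSP (Traub, Vygen, and Zenklusen 2022) and for the rural postman problem (Li et al. 2026).

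For CTSP, the ratio $2.75$ of Guttmann-Beck et al. (2000) was lowered to $13/6$ (Bao and Liu 2012) and then to $1.9$ (Bao et al. 2017). With two prescribed ends per group, Guttmann-Beck et al. obtained $9/5$, and Kawasaki and Takazawa (2020) obtained $12/7$.

For SGPP, Sumita et al. (2017) gave ratio $3$ in polynomial time and $2.5$ in fixed-parameter (FPT) time with parameter $t$. Zhao et al. (2025), our starting point, improved these to $2.167$ and $2.072$. For $m$ groups, they also matched the ratio of Path TSP in time $O^*(2^m)$.

Our proofs adapt several known ideas:

- Bartal, Gottlieb, and Krauthgamer (2016) separate dense from sparse regions in doubling metrics.
- Our partition uses moat growing (Goemans and Williamson 1995), with rates proportional to size as in the ball construction of Sandier (1998) and Jerrard (1999).
- Our dynamic program and its analysis by level cuts simplify those of Li (2026). Unions of subpaths of a reference tour also appear in Klein and Marx (2014).
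- Our replacement step is an approximate analogue of protrusion replacement (Bodlaender et al. 2016).

### Our Contributions

Throughout, the accuracy parameters $\varepsilon,\delta,\eta\in(0,1]$ are fixed rationals, and all reductions are deterministic.

- **Constant-size groups suffice.** Our main result, Theorem 11, splits an SGPP or CTSP instance into ordinary TSP instances and one instance with $O_\varepsilon(m)$ vertices and groups of size $O_\varepsilon(1)$. It produces at most $n$ such splittings, one of which loses only a factor $1+\varepsilon$. Consequently, the infimum of the polynomial-time ratios equals the infimum of the FPT ratios with parameter $t$ (Corollary 12).
- **End vertices can be compared almost exactly.** Theorem 9 approximates all Hamiltonian path weights of a metric up to one common unknown offset. It yields a $(1+\varepsilon)$-optimal choice of order, entries and exits in time $O^*(2^m)$ (Theorem 13).
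- **Prescribed ends are as easy as TSP.** Theorem 14 gives ratio $\alpha+\varepsilon$ when all ends are prescribed. This is optimal up to $\varepsilon$, since TSP is a special case. The theorem also allows free ends, at a cost exponential only in the number of free groups that are neither nearly straight nor of small diameter.

| Setting | Previous results | Our results |
|---|---|---|
| Ratio $\rho$ in FPT time w.r.t. $t$, either problem | no general transfer | $\rho+\varepsilon$ in polynomial time |
| SGPP, polynomial time | $2.167$ | $2.072+\varepsilon$, via Zhao et al. |
| CTSP, two prescribed ends per group | $12/7$ | $\alpha+\varepsilon$, also for SGPP |
| Order, entries and exits in time $O^*(2^m)$ | ratio of Path TSP | $1+\varepsilon$ |

Table 1: Previous and new guarantees. Here $\alpha$ is any ratio for metric TSP. The last row evaluates the choices with optimal paths inside the groups.

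We do not improve the constant $1.9$ for CTSP with free ends.

## Notations

All weights are symmetric nonnegative rationals, and zero weights are allowed. A *space* is a finite set whose weights satisfy the triangle inequality. For a subset $Y$, we write $\operatorname{diam}(Y)$, $\operatorname{mst}(Y)$ and $\operatorname{tsp}(Y)$ for its diameter, its minimum spanning tree weight, and the minimum weight of a closed walk visiting it. A space is *$M$-sparse* if $\operatorname{mst}(Y)\le M\operatorname{diam}(Y)$ for every nonempty subset $Y$.

Let $S$ be a space with $L=\operatorname{mst}(S)$. For $K\subseteq S$ and $p,q\in S$, let $h_K(p,q)$ be the minimum weight of a walk from $p$ to $q$ visiting all of $K$. Doubling the tree edges off the $p$–$q$ path, and extending walks at their ends, give

$$h_K(p,q)\le h_S(p,q)\le 2L-w(p,q),\qquad h_K(p',q')\le h_K(p,q)+w(p,p')+w(q,q').\tag{1}$$

A *$\gamma$-net* of $Y$ is a maximal subset whose pairwise distances exceed $\gamma$. Since $\operatorname{tsp}(S)\le 2L$, a $\delta L$-net of any $Y\subseteq S$ has at most $2/\delta$ points. The *fragments* of a walk in a set $U$ are its maximal subwalks with all vertices in $U$.

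### Problem Definitions

**Definition 1 (SGPP and CTSP).** The input $G$ is a weighted complete graph on $n$ vertices, partitioned into groups $S_1,\dots,S_m$. In SGPP, the inequality $w(a,c)\le w(a,b)+w(b,c)$ holds whenever

- (P1) $a,b,c$ lie in one group, or
- (P2) $a$ and $c$ lie in different groups.

In CTSP it holds for all triples. We seek a minimum weight tour that visits each group consecutively.

We assume $m\ge2$, since a single group is ordinary TSP. Write $L_i=\operatorname{mst}(S_i)$. Every solution contains a spanning path of each group, so $\sum_iL_i\le\mathrm{OPT}$.

**Definition 2 (Schedule).** A schedule is a cyclic order of the groups together with an entry $p_i\in S_i$ and an exit $q_i\in S_i$ for each, possibly equal. With the groups numbered in this order, its value is $\sum_i\big(h_{S_i}(p_i,q_i)+w(q_i,p_{i+1})\big)$.

**Lemma 3.** *Given a schedule and walks $W_i$ in $S_i$ from $p_i$ to $q_i$ that visit all of $S_i$, we can find a solution of weight at most $\sum_i(w(W_i)+w(q_i,p_{i+1}))$. It keeps the ends $p_i,q_i$ whenever they are distinct. In particular, OPT is the minimum value of a schedule.*

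*Proof.* Shortcut each $W_i$ by (P1), keeping its ends. If $p_i=q_i$ and $|S_i|>1$, also skip the final occurrence of $q_i$. Its two neighbors lie in different groups, so (P2) applies. Conversely, every solution defines a schedule of no larger value. □

## A Poly-Time Decomposition of a Group

Fix a space $S$ with $L=\operatorname{mst}(S)$. Our first algorithm partitions $S$ into *blocks* that can be toured independently of the end vertices. One representative per block forms the *core*. Our second algorithm finds nearly optimal walks through the core.

### The First Algorithm

For a partition $\mathcal P$, let $\mathcal P(v)$ be the block containing $v$. Let $B(x,r)=\{v\in S:w(x,v)\le r\}$. Functions on vertices extend to sets by summation.

**Algorithm 1: Partitioning a group**

1. Set $J=\lceil4/\delta\rceil$ and $\Delta=12\cdot2^J/\delta$. Find and orient a tour $Z$ of $S$ with $w(Z)\le2L$. Let $\mu(v)$ be the weight of its edge leaving $v$.
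2. Call $B(x,r)$ *dense* if $r=2w(u,v)>0$ for some $u,v$ and $\mu(B(x,r))\ge\Delta r$. Scan the dense balls by nonincreasing radius, keeping each one that is disjoint from those already kept. Set $\sigma(x)=6r$ for each kept ball $B(x,r)$, and $\sigma=0$ elsewhere.
3. Start at time $\lambda=0$ with singleton blocks and loads $y(v)=0$. As $\lambda$ increases, raise $y(v)$ at rate $\sigma(\mathcal P(v))/2$. Merge two blocks whenever they contain vertices $u,v$, one in each, with $y(u)+y(v)=w(u,v)$. Let $\mathcal P_\lambda$ be the partition after all merges at time $\lambda$.
4. Draw $j$ uniformly from $\{0,\dots,J-1\}$, and then $\lambda$ uniformly from $[2^j,2^{j+1})$. Return $\mathcal P=\mathcal P_\lambda$ and the core $K$ consisting of the lowest-numbered vertex $x_C$ of each block $C$.

There are fewer than $|S|$ merges, and the loads are linear in $\lambda$ between merges. Thus all outcomes and their probabilities can be listed in polynomial time. We use randomness only in the analysis.

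**Lemma 4.** *The output of Algorithm 1 has the following properties.*

*(a) $\sum_{C\in\mathcal P}\operatorname{diam}(C)\le\delta L$.*

*(b) For all $u,v\in S$,*
$$\mathbb E\Big[\big(\operatorname{diam}\mathcal P(u)+\operatorname{diam}\mathcal P(v)\big)\,\mathbf 1_{\mathcal P(u)\ne\mathcal P(v)}\Big]\le\delta\,w(u,v).$$

*(c) The core $K$ is $2\Delta$-sparse.*

*Proof.* We first show that, at every time, all $u,v$ in one block $C$ satisfy

$$w(u,v)+y(u)+y(v)\le\lambda\sigma(C).\tag{2}$$

This includes the case $u=v$. It holds initially, and between merges both sides grow at rate $\sigma(C)$. Suppose $C$ and $C'$ merge through $a\in C$ and $b\in C'$, so that $w(a,b)=y(a)+y(b)$. For $u\in C$ and $v\in C'$, the left side of (2) is at most

$$\big(w(u,a)+y(u)+y(a)\big)+\big(w(b,v)+y(b)+y(v)\big)\le\lambda\sigma(C)+\lambda\sigma(C').$$

This proves (2), and hence $\operatorname{diam}(C)\le\lambda\sigma(C)$.

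(a) The kept balls are disjoint and $\mu(S)\le2L$, so their radii sum to at most $2L/\Delta$. Therefore $\sum_C\operatorname{diam}(C)\le2^J\cdot12L/\Delta=\delta L$.

(b) The sum $y(u)+y(v)$ stays below $w(u,v)$ while $u$ and $v$ are separated. Hence

$$\int_0^{2^J}\big(\sigma(\mathcal P_\lambda(u))+\sigma(\mathcal P_\lambda(v))\big)\mathbf 1_{\mathcal P_\lambda(u)\ne\mathcal P_\lambda(v)}\,d\lambda\le2w(u,v).$$

The density of $\lambda$ is at most $2/(J\lambda)$. By (2), the expectation is at most $4w(u,v)/J\le\delta w(u,v)$.

(c) Every dense ball meets a kept ball $B(x,r)$ of at least its radius, and so lies in $B(x,3r)$. Since $\lambda\ge1$, we have $y(x)\ge3r$, so $B(x,3r)\subseteq\mathcal P(x)$. Thus every dense ball lies inside one block.

Take $Y\subseteq K$ with diameter $D>0$, since the case $D=0$ is trivial. Pick $x\in Y$. The ball $A=B(x,2D)$ contains two representatives, so it is not dense, and $\mu(A)<2\Delta D$.

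Visit $Y$ in the cyclic order of $Z$. For consecutive $u,u'\in Y$, consider the stretch of $Z$ from $u$ up to, but excluding, $u'$. If it stays in $A$, its $\mu$-value is at least $w(u,u')$. Otherwise, let $z$ be its first vertex outside $A$. The vertices of the stretch before $z$ lie in $A$ and have $\mu$-value at least $w(u,z)>D\ge w(u,u')$. The stretches are disjoint, so $\operatorname{mst}(Y)\le\operatorname{tsp}(Y)\le\mu(A)<2\Delta D$. □

Write $\tau(\mathcal P)=\sum_{C\in\mathcal P}\operatorname{tsp}(C)$. This quantity does not depend on any choice of ends.

**Lemma 5.** *For all $p,q\in S$, every outcome satisfies $h_S(p,q)\le h_K(p,q)+\tau(\mathcal P)$. Moreover,*
$$\mathbb E[h_K(p,q)+\tau(\mathcal P)]\le h_S(p,q)+8\delta L.$$

*Proof.* For the first inequality, splice a tour of each block into the core walk at its representative.

For the second, let $P$ attain $h_S(p,q)$. Replace each fragment of $P$ in a block $C$, say from $u$ to $v$, by the walk $u,x_C,v$. This gives a $p$–$q$ walk visiting $K$. Close the removed fragment with the edges $x_Cu$ and $vx_C$. The closed walks obtained for $C$ all contain $x_C$, and together they visit $C$.

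The total weight has increased by at most $2\operatorname{diam}(C)$ for each end of a fragment in $C$. Such an end is the start of $P$, the finish of $P$, or an end of an edge of $P$ between blocks. By Lemma 4(a,b) and (1), the expected increase is at most $4\delta L+2\delta w(P)\le8\delta L$. □

### The Second Algorithm

We now give a deterministic approximation scheme for paths in sparse spaces.

**Algorithm 2: Walks in an $M$-sparse space $X$**

1. Set $\ell=\lceil12M/\eta\rceil$ and $F=\ell^2+1$. Find a Hamiltonian path $Z$ of $X$ with $w(Z)\le2\operatorname{mst}(X)$.
2. A *state* $(U,\Pi)$ consists of a nonempty union $U$ of at most $F$ subpaths of $Z$, and a list $\Pi$ of between $1$ and $F$ ordered pairs of vertices of $U$. For each state we store walks in $U$, one joining each pair, that together visit $U$. Their total weight is $dp[U,\Pi]$.
3. Process the states by increasing $|U|$, and store the cheapest of the following candidates.
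   - Join each pair directly, and splice a doubled minimum spanning tree of $U$ into one walk.
   - Take states $(U_1,\Pi_1)$ and $(U_2,\Pi_2)$ such that $U_1,U_2$ partition $U$. Concatenate their stored walks by direct edges, using each walk once, in any way that gives the end pairs $\Pi$.
4. For ends $p,q$, return the walk stored for $(X,((p,q)))$.

There are $|X|^{O(F)}$ states and pairs of states. For each pair, the number of concatenations depends only on $F$.

**Lemma 6.** *Let $P$ be a walk visiting $X$, and let $W=w(P)+w(Z)$. The set $X$ can be split recursively in two so that*

- *every set that arises contains at most $F$ fragments of $P$ and at most $F$ fragments of $Z$;*
- *the diameters of the final sets sum to at most $2W/\ell$.*

*Proof.* Let $H$ be the multigraph of the edges of $P$ and $Z$. Let $\partial(U)$ count its edges with exactly one end in $U$. Each of the two walks has at most $1+\partial(U)/2$ fragments in $U$, so it suffices to maintain $\partial(U)\le2\ell^2$. Start with the single part $X$, for which $\partial(X)=0$, and repeat the following round.

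First split each part $U$ into the components of $H[U]$, one at a time. No new set has a larger value of $\partial$ than $U$.

Next, in each part $U$, choose an end $a$ of a pair attaining the diameter, and set $f(v)=w(a,v)$. An edge $uv$ of $H[U]$ with $f(u)\le f(v)$ *crosses* the levels $\theta\in[f(u),f(v))$. These levels have measure at most $w(u,v)$. By connectivity, every level in $[0,\operatorname{diam}U)$ is crossed. Call such a level *light* if at most $\ell$ edges cross it, and *heavy* otherwise.

Over all parts, the heavy levels have measure at most $W/\ell$. If the light levels also have total measure at most $W/\ell$, stop. The diameters then sum to at most $2W/\ell$.

Otherwise, cut each part at all of its light levels, in increasing order. This gives only finitely many distinct cuts. Each resulting set, including the intermediate ones, is bounded by at most two light levels. Its value of $\partial$ therefore exceeds that of its original part by at most $2\ell$.

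Every edge crossing a light level now joins different parts. Each light level is crossed, so these edges weigh more than $W/\ell$ in total. An edge is cut only once, so fewer than $\ell$ rounds make level cuts. Hence $\partial\le2\ell^2$ throughout. □

**Lemma 7.** *Algorithm 2 returns a walk of weight at most $(1+\eta)h_X(p,q)$ in time polynomial for fixed $M$ and $\eta$.*

*Proof.* Let $P$ attain $h_X(p,q)$. Since $w(P)\ge\operatorname{mst}(X)$, we have $W\le3w(P)$. For a set $U$ arising in Lemma 6, let $\Pi_U$ list the end pairs of the fragments of $P$ in $U$, and let $w(P[U])$ be their total weight. Then $(U,\Pi_U)$ is a state. We claim that

$$dp[U,\Pi_U]\le w(P[U])+2M\sum_{U'\subseteq U,\ U'\text{ final}}\operatorname{diam}(U').$$

For a final set, use the first candidate, the triangle inequality and sparsity. For a set split into $U_1$ and $U_2$, use induction and concatenate along the edges of $P$ between them. At $U=X$, the bound is at most $w(P)+4MW/\ell\le(1+\eta)w(P)$. □

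### Combining the Two Algorithms

**Lemma 8.** *For every outcome of Algorithm 1 and all $p,q\in S$, we can compute in polynomial time a $p$–$q$ walk visiting $K$ whose weight $g(p,q)$ satisfies*

$$h_K(p,q)\le g(p,q)\le h_K(p,q)+\delta L,\tag{3}$$

$$h_S(p,q)\le\mathbb E[g(p,q)+\tau(\mathcal P)]\le h_S(p,q)+9\delta L.\tag{4}$$

*Proof.* By Lemma 4(c), the space $K\cup\{p,q\}$ is $(2\Delta+2)$-sparse. Apply Lemma 7 with $\eta=\delta/2$. Since $h_K(p,q)\le2L$, we get (3). Lemma 5 then gives (4). □

**Theorem 9.** *For fixed $\varepsilon$ and any space $S$, we can compute in deterministic polynomial time numbers $\bar g(p,q)$ for all $p,q\in S$ with the following property. There is a number $\kappa$, independent of $p$ and $q$, such that*

$$h_S(p,q)\le\bar g(p,q)+\kappa\le h_S(p,q)+\varepsilon\operatorname{mst}(S).$$

*Proof.* Set $\delta=\varepsilon/9$, $\bar g=\mathbb E[g]$ and $\kappa=\mathbb E[\tau(\mathcal P)]$ in (4). We compute $\bar g$ by listing the outcomes. □

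The offset $\kappa$ is never computed. It cancels whenever two choices of ends are compared.

## Removing the FPT Parameters

We now run Algorithm 1 in all groups with the *same* value of $\lambda$. There are at most $n$ joint outcomes. For an outcome, write $\mathcal P_i$, $K_i$ and $g_i$ for the objects of group $i$.

### Parameterized by the Group Size

A core may still have many vertices, so we replace it by a small space with nearly the same behavior. The *profile* of a space $\Gamma$ with marked points $z_1,\dots,z_\nu$ is the vector of the $2\nu^2$ numbers $w_\Gamma(z_a,z_b)$ and $h_\Gamma(z_a,z_b)$. We compare profiles in the maximum norm.

**Lemma 10.** *For every $\delta$ there is a constant $t_\delta$ with the following property. Let $\nu\le2/\delta$, and let $\xi$ be a rational vector within $\delta$ of some profile in $[0,2]^{2\nu^2}$. Then we can find, in polynomial time, a marked space with at most $t_\delta$ points whose profile is within $2\delta$ of $\xi$.*

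*Proof.* Enumerate all rational spaces with $\nu$ marks in a fixed order. Compute each profile by brute force, and stop at the first one within $2\delta$ of $\xi$.

Divide $[0,2]^{2\nu^2}$ into finitely many cubes of side at most $\delta$. For each cube containing a profile, consider the first space in the enumeration whose profile lies in it. The search stops no later than the last of these finitely many spaces. As $\nu\le2/\delta$, both the number and the size of the spaces examined are bounded in terms of $\delta$. □

**Algorithm 3: Building the small instance for one outcome**

1. For each group, choose a $\delta L_i$-net $N_i$ of $K_i$. Its points are called *portals*.
2. Apply Lemma 10 to the vector of numbers $w(a,b)/L_i$ and $g_i(a,b)/L_i$ for $a,b\in N_i$. Scale the resulting space by $L_i$ to obtain $\Gamma_i$, in which portal $a$ has the mark $a'$. If $L_i=0$, let $\Gamma_i$ be a single point.
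3. Let $G'$ have the groups $\Gamma_1,\dots,\Gamma_m$, each with its own weights, denoted by $w'$. For $x\in\Gamma_i$ and $y\in\Gamma_j$ with $i\ne j$, set
$$w'(x,y)=\min_{a\in N_i,\,b\in N_j}\big(w'(x,a')+\delta L_i+w(a,b)+\delta L_j+w'(b',y)\big).\tag{5}$$

Lemma 10 applies in Step 2: by (1) and (3), the vector is within $\delta$ of the profile of $K_i$ scaled by $1/L_i$, and that profile has entries in $[0,2]$. Thus, for $a,b\in N_i$,

$$|w'(a',b')-w(a,b)|\le2\delta L_i,\qquad|h_{\Gamma_i}(a',b')-g_i(a,b)|\le2\delta L_i.\tag{6}$$

**Theorem 11.** *For every $\varepsilon$ there are a constant $t(\varepsilon)$ and a deterministic polynomial-time algorithm that maps an SGPP instance $G$ to at most $n$ pairs $(G',\mathcal B)$. Here $G'$ is an SGPP instance with $m$ groups of size at most $t(\varepsilon)$, and $\mathcal B$ is a partition of the vertices of $G$ refining its groups. The following hold.*

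*(a) If $G$ is a CTSP instance, so is every $G'$.*

*(b) For every pair, a solution $T'$ of $G'$ and tours $T_C$ of the blocks $C\in\mathcal B$ can be converted in polynomial time into a solution of $G$ of weight at most $w'(T')+\sum_Cw(T_C)$.*

*(c) For at least one pair,*
$$\mathrm{OPT}(G')+\sum_{C\in\mathcal B}\operatorname{tsp}(C)\le(1+\varepsilon)\,\mathrm{OPT}(G).$$

*Proof.* Set $\delta=\varepsilon/22$ and $t(\varepsilon)=t_\delta$. For each joint outcome, output the instance $G'$ of Algorithm 3 and $\mathcal B=\bigcup_i\mathcal P_i$.

*The triangle inequalities.* Property (P1) holds by construction. If $z$ lies in the group of $x$ or of $y$, and these groups differ, then (5) directly gives $w'(x,y)\le w'(x,z)+w'(z,y)$.

Now let $x\in\Gamma_i$, $y\in\Gamma_j$ and $z\in\Gamma_k$, where $k\notin\{i,j\}$. Suppose $w'(x,z)$ is attained by portals $a,c$ and $w'(z,y)$ by portals $e,b$, with $c,e\in N_k$. By (6),

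$$w'(c',z)+w'(z,e')+2\delta L_k\ge w(c,e).$$

It follows that

$$w'(x,z)+w'(z,y)\ge w'(x,a')+\delta L_i+\big[w(a,c)+w(c,e)+w(e,b)\big]+\delta L_j+w'(b',y).$$

If $i\ne j$, two applications of (P2) show that the bracket is at least $w(a,b)$. The right side is then at least $w'(x,y)$, so $G'$ satisfies (P2).

If $i=j$ and $G$ is metric, the bracket is again at least $w(a,b)$. By (6), $w(a,b)+2\delta L_i\ge w'(a',b')$, so the right side is at least $w'(x,y)$. This proves (a).

*Converting solutions.* Number the groups in the order of $T'$. Let $b_i,a_{i+1}$ attain (5) for the edge of $T'$ from $\Gamma_i$ to $\Gamma_{i+1}$. Extending the path of $T'$ in $\Gamma_i$ to $a_i'$ and $b_i'$ gives a walk visiting $\Gamma_i$. Thus, by (6),

$$w'(T')\ge\sum_i\big(h_{\Gamma_i}(a_i',b_i')+2\delta L_i+w(b_i,a_{i+1})\big)\ge\sum_i\big(g_i(a_i,b_i)+w(b_i,a_{i+1})\big).$$

Take the core walks of weights $g_i(a_i,b_i)$, splice in the tours $T_C$, and apply Lemma 3. This proves (b).

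*The optimum.* Fix an optimal schedule of $G$ with ends $p_i,q_i$, and number the groups in its order. By Lemma 4(a), every vertex of $S_i$ is within $2\delta L_i$ of a portal. Choose such portals $a_i,b_i$ for $p_i,q_i$. By (1), (3) and (6),

$$h_{\Gamma_i}(a_i',b_i')\le h_{K_i}(a_i,b_i)+3\delta L_i\le g_i(p_i,q_i)+7\delta L_i.$$

By (5) and (P2),

$$w'(b_i',a_{i+1}')\le w(q_i,p_{i+1})+3\delta L_i+3\delta L_{i+1}.$$

Lemma 3, applied to $G'$, now gives

$$\mathrm{OPT}(G')\le\sum_i\big(g_i(p_i,q_i)+w(q_i,p_{i+1})\big)+13\delta\sum_iL_i.$$

Add $\sum_i\tau(\mathcal P_i)$ to both sides and take expectations. By (4), the result is at most $\mathrm{OPT}(G)+22\delta\sum_iL_i\le(1+\varepsilon)\mathrm{OPT}(G)$. Some outcome is no worse than the expectation, which proves (c). □

**Corollary 12.** *Let $\rho\ge1$ be a constant. Suppose that, for every fixed $t$, SGPP with groups of size at most $t$ has a polynomial-time $\rho$-approximation. Then SGPP with arbitrary groups has a polynomial-time $(\rho+\varepsilon)$-approximation for every fixed $\varepsilon$. The same statement holds for CTSP.*

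*Proof.* Apply Theorem 11 with $\varepsilon/\rho$. Run the assumed algorithm on each $G'$. Also run it on each block, viewed as a metric instance with singleton groups. Convert the results and return the best solution. By (b) and (c), its weight is at most $\rho(1+\varepsilon/\rho)\mathrm{OPT}$. □

The hypothesis covers FPT algorithms and even algorithms running in time $n^{f(t)}$. For example, the FPT algorithm of Zhao et al. (2025, Theorem 10) becomes a polynomial-time $(2.072+\varepsilon)$-approximation for SGPP. Conversely, if either problem has no polynomial-time $(\rho+\varepsilon)$-approximation, then it has no polynomial-time $\rho$-approximation for some constant group size.

### Parameterized by the Number of Groups

Even with few groups, computing a nearly optimal tour is NP-hard, since one group can contain any TSP instance. A nearly optimal schedule can nevertheless be found.

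**Theorem 13.** *For fixed $\varepsilon$, an SGPP schedule of value at most $(1+\varepsilon)\mathrm{OPT}$ can be computed in time $2^m$ times a polynomial. If the cyclic order is prescribed, a schedule within $1+\varepsilon$ of the best for that order can be computed in polynomial time.*

*Proof.* Compute $\bar g_i$ for each group by Theorem 9. Find a schedule minimizing $\sum_i(\bar g_i(p_i,q_i)+w(q_i,p_{i+1}))$ by dynamic programming, as in Zhao et al. (2025). A state records the first entry, the set of finished groups and the last exit. With a prescribed order, only $m$ sets occur.

Adding $\sum_i\kappa_i$ does not change the minimizer. After this addition, the objective of every schedule lies between its value and its value plus $\varepsilon\sum_iL_i$. □

Finally, we allow the input to prescribe, for some groups, an unordered pair of distinct vertices that must be the ends of the group's path. The other groups are *free*. A free group is *$\delta$-undecided* if

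$$\delta L_i<\operatorname{diam}(S_i)<(1-\delta)L_i.$$

Groups with at most two vertices are never undecided.

We use the following result of Li et al. (2026, Section 6). An $\alpha$-approximation for metric TSP gives, for every fixed $\delta$, an $(\alpha+\delta)$-approximation for the rural postman problem. That problem asks for a cheapest closed walk traversing a required set of edges in an undirected graph with nonnegative weights.

**Theorem 14.** *Suppose metric TSP has a polynomial-time $\alpha$-approximation. For fixed $\delta$, SGPP with optional prescribed ends has an $(\alpha+\delta)(1+13\delta)$-approximation running in time $(2/\delta)^{2k}$ times a polynomial, where $k$ is the number of $\delta$-undecided groups.*

*In particular, if every group with at least two vertices has prescribed ends, there is a polynomial-time $(\alpha+\varepsilon)$-approximation for every fixed $\varepsilon$.*

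*Proof.* *Choosing the ends.* We select a pair $a_i,b_i$ in each group. If a pair is prescribed, use it. In an undecided group, try all pairs from a $\delta L_i$-net, allowing equal vertices. In every other group, use a pair attaining the diameter.

We claim that some choice, suitably oriented, gives a schedule of value at most $\mathrm{OPT}+4\delta\sum_iL_i$. Start from an optimal schedule with ends $p_i,q_i$. If group $i$ is undecided, or is free with diameter at most $\delta L_i$, each end moves by at most $\delta L_i$. By (1) and (P2), this costs at most $4\delta L_i$.

For the remaining free groups, $w(a_i,b_i)\ge(1-\delta)L_i$, so (1) gives $h_{S_i}(a_i,b_i)\le w(a_i,b_i)+2\delta L_i$. Name the pair so that an optimal $p_i$–$q_i$ walk visits $a_i$ first. Then

$$w(p_i,a_i)+h_{S_i}(a_i,b_i)+w(b_i,q_i)\le h_{S_i}(p_i,q_i)+2\delta L_i,$$

and (P2) completes the claim.

*The postman instance.* For each choice of pairs and each joint outcome, build a graph with two nodes $a_i,b_i$ per group. They are distinct nodes even if they represent the same vertex. Join them by a required edge of weight $g_i(a_i,b_i)$, and include all edges between groups with their weights $w$. Let $R$ be the optimum of this postman instance. By the claim and (4), some choice and outcome satisfy

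$$R+\sum_i\tau(\mathcal P_i)\le(1+13\delta)\mathrm{OPT}.\tag{7}$$

Compute a postman walk of weight at most $(\alpha+\delta)R$, and view it as a connected Eulerian multigraph. Mark one copy of each required edge. Lower the weight of every further copy to $w(a_i,b_i)$.

*Shortcutting.* Since $w$ is only partially metric, this step needs care. We use a standard edge-splitting argument. While a node $v$ has degree at least four, take three unmarked edges $vx_1,vx_2,vx_3$. *Splitting* two of them replaces them by an edge between their other ends, discarding a loop. By (P2), this does not increase the weight unless those ends are the two distinct nodes of another group. Call such a pair of edges *bad*.

A split preserves connectivity unless its two edges form an edge cut. At most one of the three pairs is a cut. Indeed, suppose $\{vx_1,vx_2\}$ and $\{vx_1,vx_3\}$ were both cuts. The intersection of their sides avoiding $v$ would be left only by $vx_1$, which is impossible in an Eulerian graph.

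So if at most one pair is bad, some pair is neither bad nor a cut. If two pairs are bad, we may assume that $x_1=x_2$ and that $x_3$ is the other node of their group. Then $\{vx_1,vx_2\}$ is not bad. It is not a cut either, because the marked edge $x_1x_3$ and the edge $x_3v$ remain.

Each split reduces the number of edges. We therefore end with a cycle through all marked edges, of no greater weight.

*The solution.* Replace the marked edges by their core walks, splice in $\alpha$-approximate tours of the blocks, and apply Lemma 3. Prescribed ends are preserved. By (7), the best resulting solution weighs at most $(\alpha+\delta)(1+13\delta)\mathrm{OPT}$. There are at most $(2/\delta)^{2k}$ choices of pairs and at most $n$ outcomes. For the last statement, $k=0$, and we take $\delta$ small enough. □

With the algorithm of Karlin, Klein, and Oveis Gharan (2023) and sufficiently small $\varepsilon$, the ratio for prescribed ends is below $3/2$.

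## Conclusion

We showed that the approximability of CTSP and of SGPP is determined by groups of constant size. Up to a factor $1+\varepsilon$, all further difficulty in a large group consists of ordinary TSP instances that do not depend on where the group is entered or left. Future algorithms for either problem may therefore assume that all paths inside groups are known exactly.

The results are theoretical. The polynomial running times have exponent $2^{O(1/\varepsilon)}$, and Lemma 10 gives no explicit bound on $t(\varepsilon)$. We have not shown that CTSP with free ends has the same optimal ratio as TSP, or that SGPP has the same optimal ratio as CTSP. By Corollary 12, both questions need only be settled for groups of bounded size.
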